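# Cross-Validated Excess Risk Estimation over Convex Classes of Regression Functions: A Sharp Entropy Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-validation estimates the risk of a predictor, but not the amount by which this risk exceeds the optimal one. This article gives a general method for estimating that excess. The outcome is bounded, and the regression function belongs to a known convex class with uniform entropy $O(\epsilon^{-\gamma})$, $0<\gamma<2$. The covariate and noise distributions are otherwise arbitrary and unknown. In such a model, least squares guarantees an excess risk of order $n^{-2/(2+\gamma)}$. We show that the excess risk $d$ of any bounded, independently trained predictor can be estimated with error of order $\sqrt{d/n}+n^{-1+\gamma/4}$, and we give finite sample confidence intervals of that expected length. The second term is polynomially smaller than the least squares guarantee. The optimal risk has an asymptotically linear estimator with remainder $n^{-1+\gamma/4}$, for squared error and for smooth Bregman losses. Subtracting it from cross-validated risks estimates the excess risks of all candidates at once, including the selected one. The exponent is the best possible under the entropy condition, and $n^{-3/4}$ is the exact minimax remainder for univariate functions of bounded variation. Without convexity, or when $\gamma\ge2$, there are classes for which no improvement on $n^{-2/(2+\gamma)}$ is possible.

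## 1 Introduction

### 1.1 Motivation

Dudoit and van der Laan (2003) study cross-validation for two purposes, estimator selection and performance assessment. Their two theories operate on different scales. Selection is judged by the *excess risk* $\tilde\theta-\theta$, the difference between the conditional risk of an estimator and the optimal risk. Assessment concerns $\tilde\theta$ alone, and has precision $n^{-1/2}$. Over a Donsker class, the excess risk of a good estimator is of smaller order than $n^{-1/2}$. Thus, the quantity that cross-validation optimizes is invisible in the confidence interval that it reports. One learns that the selected estimator is nearly the best candidate, but not how much a better candidate, or more data, could still gain.

The same unobservable quantity appears in both of their theories: the empirical risk of the *true* parameter. It centers the validation risks in the proof of their oracle inequality, and it is the linear term in their expansions of the cross-validated and resubstitution estimators. If it were known, excess risks could be read off the cross-validation output. Replacing the true parameter by an estimator does not solve the problem, because the resulting error is as large as the excess risk of that estimator.

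Some restriction on the model is necessary, since the optimal risk has no distribution-free rate of estimation (Antos et al., 1999; Devroye et al., 2003). For Sobolev and Besov classes, series expansions give estimators of quadratic functionals, tests, and confidence sets that resolve distances below the rate of estimation (Bickel and Ritov, 1988; Lepski and Spokoiny, 1999; Robins and van der Vaart, 2006). These constructions depend on a special basis. The rate of estimation, in contrast, is governed by entropy alone (Yang and Barron, 1999). A natural question is then whether entropy also guarantees that the error of an estimator can be measured more precisely than it can be reduced.

### 1.2 Outline

The present article answers this question for bounded regression and polynomial uniform entropy $O(\epsilon^{-\gamma})$. For every convex class with $\gamma<2$, the empirical risk of the true regression function can be estimated with error

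$$O(n^{-1+\gamma/4}).$$

In terms of rates alone, suppose that a convex class, with values bounded away from the ends of the outcome range, can be learned at rate $n^{-a}$, $1/2<a<1$, uniformly over covariate distributions. Then the above error is

$$O(n^{-(3a-1)/(2a)}),\qquad\text{where}\qquad \frac{3a-1}{2a}-a=\frac{(2a-1)(1-a)}{2a}>0.$$

The idea is that the residuals on one fold turn the excess risk into a *linear* functional of the regression function, which is then estimated on another fold. The accuracy of least squares depends on the complexity of the class at radius $n^{-1/(2+\gamma)}$. The accuracy for this linear functional depends on its complexity at the smaller radius $n^{-1/2}$.

Section 2 defines the estimators. Section 3 derives confidence intervals for the excess risk (Theorem 1) and expansions for estimators of the optimal risk (Theorems 2 and 3, and Corollary 1). Section 4 treats cross-validated selection (Theorem 4). Section 5 proves that the exponent, the convexity assumption, and the threshold $\gamma=2$ are sharp (Theorem 5), and applies the results to functions of bounded variation (Corollary 2). Section 6 discusses limitations.

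## 2 Framework for excess risk estimation

### 2.1 Model and parameters

**Model.** The learning set consists of $n$ independent copies of $X=(W,Y)\sim P$, with $|Y|\le1$. The *parameter space* $\mathbf\Psi$ is a known class of measurable functions with values in $[-1,1]$. It is convex unless stated otherwise. The model $\mathcal M(\mathbf\Psi)$ contains every such $P$ for which $\psi(W)\equiv E[Y|W]$ belongs to $\mathbf\Psi$. Write $\xi\equiv Y-\psi(W)$. For measurability, assume that every member of $\mathbf\Psi$ is a pointwise limit of a sequence from a fixed countable subclass.

**Loss functions and risk.** Except in Section 3.3, the loss is $L(X,\psi_0)=(Y-\psi_0(W))^2$. Write $Pf=\int f\,dP$, and let $P_n$ be the empirical distribution. The *optimal risk*, the *excess risk* of a function $\psi_0$, and the *oracle empirical risk* are

$$\theta\equiv PL(\cdot,\psi),\qquad d(\psi_0)\equiv PL(\cdot,\psi_0)-\theta=P(\psi-\psi_0)^2,\qquad \theta_n^*\equiv P_nL(\cdot,\psi).$$

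**Entropy.** The class of differences $\mathcal K\equiv\mathbf\Psi-\mathbf\Psi$ is convex, symmetric, and bounded by 2. Let $N$ denote covering numbers, with unrestricted centers, and set

$$H(\epsilon)\equiv1+\sup_Q\log N(\epsilon,\mathcal K,L_2(Q)),$$

where $Q$ ranges over finitely supported distributions. The *entropy condition* is

$$H(\epsilon)\le A\epsilon^{-\gamma},\qquad0<\epsilon\le2.\tag{1}$$

Up to the value of $A$, it is equivalent to the same condition on $\mathbf\Psi$. Let $G_m(\delta)$ be one plus the largest log covering number of $\mathcal K$, at radius $\delta$, in the maximum norm on $2m$ points. We use two known facts.

*Maximum norm covers.* There are universal constants $c,C>0$ such that

$$G_m(\delta)\le C\,H(c\delta)\log^2(8m/\delta),\qquad0<\delta\le2.\tag{2}$$

This combines the upper and lower bounds on covering numbers in terms of the fat-shattering dimension (Alon et al., 1997; Theorems 12.8 and 12.10, Anthony and Bartlett, 1999).

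*Convex hulls.* If a class bounded by one has $L_2(Q)$ covering numbers at most $B\epsilon^{-V}$ for $0<\epsilon<1$, then its convex hull has log covering numbers at most

$$C(B,V)\,\epsilon^{-2V/(V+2)}\tag{3}$$

(Theorem 2.6.9, van der Vaart and Wellner, 1996). In particular, (1) holds with some $\gamma<2$ for the convex hull of any bounded Vapnik–Chervonenkis class. Examples include $\ell_1$-bounded ensembles of trees of fixed depth in fixed dimension.

Finite sample bounds are stated in terms of

$$t_m\equiv\int_0^1\sqrt{H\big(x/\sqrt{2m}\big)}\,dx\ \ge1,\qquad \kappa_m\equiv\inf_{\lambda\ge t_m}\Big\{\lambda+\int_{1/\lambda}^1G_m(\delta)\,d\delta\Big\}.$$

Under (1) with $0<\gamma<2$, one may take $\lambda$ to be a constant multiple of $m^{\gamma/4}$. Since $\delta^{-\gamma}\le\lambda^{\gamma/2}\delta^{-\gamma/2}$ for $\delta\ge1/\lambda$, the integral of $G_m$ is $O(\lambda^{\gamma/2}\log^2(8m\lambda))=O(\lambda)$, by (2). Hence,

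$$t_m\le\kappa_m\le C(A,\gamma)\,m^{\gamma/4}.\tag{4}$$

Below, $C$ is a constant that may change from line to line. It is universal in bounds involving $t_m$ or $\kappa_m$, and may depend on $(A,\gamma)$ when (1) is used. For vectors, $|\cdot|$ is the Euclidean norm.

### 2.2 Estimation road map

Let $\psi_0$ be a fixed predictor with values in $[-1,1]$, not necessarily in $\mathbf\Psi$. Consider two independent folds, $(W_i,Y_i)$ and $(W_i',Y_i')$, $i=1,\ldots,m$.

**Step 1.** Compute the residuals $r_i\equiv Y_i-\psi_0(W_i)$ on the first fold. The quantity

$$T\equiv\sum_ir_i\,(\psi-\psi_0)(W_i)$$

has mean $m\,d(\psi_0)$. Given the first fold, it is a known affine function of $\psi$.

**Step 2.** Using only the covariates of the second fold, choose weights $g\in\mathbb R^m$ that minimize $b(g)+|g|$, where

$$b(g)\equiv\sup_{f\in\mathcal K}\Big|\sum_ir_if(W_i)-\sum_ig_if(W_i')\Big|.$$

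This is a convex program. Take its solution of smallest norm, and denote its value by $\omega$.

**Step 3.** Fix any $\psi_*\in\mathbf\Psi$, and apply the weights to the outcomes of the second fold:

$$\hat d(\psi_0)\equiv\frac1m\sum_ir_i\,(\psi_*-\psi_0)(W_i)+\frac1m\sum_ig_i\,\big(Y_i'-\psi_*(W_i')\big).\tag{5}$$

When $\psi_0\in\mathbf\Psi$, take $\psi_*=\psi_0$, so that the first sum vanishes. The construction has no tuning parameter and does not use the value of $\gamma$.

## 3 Results for performance assessment

The proofs use two lemmas. The first is a standard chaining bound for a process with a quadratic offset (cf. Liang et al., 2015). The second compares the large values of a function on two folds.

**Lemma 1** *Let $\mathcal T$ be a bounded Euclidean set containing 0. Let $(Z_u:u\in\mathcal T)$ have continuous paths, with $Z_0=0$ and $Ee^{s(Z_u-Z_{u'})}\le e^{s^2\sigma^2|u-u'|^2/2}$ for all real $s$. If $\rho,\mu>0$ and $t\ge\int_0^1\sqrt{1+\log N(\rho x,\mathcal T,|\cdot|)}\,dx$, then*

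$$E\sup_{u\in\mathcal T}\big(Z_u-\mu|u|^2\big)\le C\big(\sigma\rho t+\sigma^2t^2/\mu\big).$$

**Proof of Lemma 1.** Let $M(R)\equiv\sup_{|u|\le R}Z_u\ge0$. For $R\ge\rho$, Dudley's inequality (Corollary 2.2.5, van der Vaart and Wellner, 1996) and the monotonicity of covering numbers give

$$\big(EM(R)^3\big)^{1/3}\le C\sigma\int_0^R\sqrt{1+\log N(\epsilon,\mathcal T,|\cdot|)}\,d\epsilon\le C\sigma Rt.$$

Put $R_0=\max(\rho,\sigma t/\mu)$, and split $\mathcal T$ into the ball of radius $R_0$ and dyadic shells. Since $(M-z)_+\le M^3/z^2$ for $z>0$, the expected supremum is at most

$$EM(R_0)+\sum_{j\ge1}\frac{EM(2^jR_0)^3}{(\mu4^{j-1}R_0^2)^2}\le C\sigma tR_0+\frac{C(\sigma t)^3}{\mu^2R_0}.$$

The choice of $R_0$ gives the result. □

**Lemma 2** *For $\delta>0$, define*

$$\Delta(\delta)\equiv\sup_{f\in\mathcal K}\Big(\#\{i:|f(W_i)|>3\delta\}-2\,\#\{i:|f(W_i')|>\delta\}\Big)\ \ge0.$$

*Then, $E\Delta(\delta)\le3G_m(\delta)$.*

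**Proof of Lemma 2.** The joint distribution is unchanged if each pair $(W_i,W_i')$ is swapped independently with probability $1/2$. Fix the $2m$ points, and a minimal $\delta$-cover of $\mathcal K$ in the maximum norm on them. If $\tilde f$ approximates $f$, then $|f|>3\delta$ implies $|\tilde f|>2\delta$, which implies $|f|>\delta$. Thus,

$$\Delta(\delta)\le\max_{\tilde f}\sum_i\Big(\mathrm I(|\tilde f(W_i)|>2\delta)-2\,\mathrm I(|\tilde f(W_i')|>2\delta)\Big).$$

Under the swaps, the summands are independent. Each equals $0$, equals $-1$, or is uniform on $\{1,-2\}$. As $(e^{1/3}+e^{-2/3})/2<1$, the expectation of $e^{\Delta(\delta)/3}$ over the swaps is at most the size of the cover. Jensen's inequality completes the proof. □

### 3.1 Excess risk confidence intervals

**Theorem 1** *Let $d=d(\psi_0)$, and let $\hat d$ and $\omega$ be defined as in Section 2.2.*

**Assumptions.** *Suppose that $\mathbf\Psi$ is convex, $P\in\mathcal M(\mathbf\Psi)$, and $\psi_0$ is fixed, with $|\psi_0|\le1$.*

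**Finite sample result.** *For $x\ge1$, the interval*

$$\mathcal I\equiv\Big\{u\ge0:\ |\hat d-u|\le\sqrt{\frac{8xu}m}+\frac{\sqrt{2x}\,\omega+6x}m\Big\}$$

*contains $d$ with probability at least $1-4e^{-x}$. Moreover,*

$$E|\hat d-d|\le C\Big(\sqrt{\frac dm}+\frac{\kappa_m}m\Big),\qquad E\sup_{u\in\mathcal I}|u-d|\le Cx\Big(\sqrt{\frac dm}+\frac{\kappa_m}m\Big),\tag{6}$$

*where the supremum is zero if $\mathcal I$ is empty.*

**Asymptotic result.** *Under (1) with $0<\gamma<2$, and for fixed $x$, both bounds are $O(\sqrt{d/m}+m^{-1+\gamma/4})$, uniformly in $P$ and $\psi_0$.*

The theorem applies conditionally to any predictor trained on other observations. The coverage statement needs no entropy condition. The main step is a bound for $\omega$, which we state with a weight function for use in Section 3.3.

**Lemma 3** *Under the assumptions of Theorem 1, let $q$ be a fixed function with $|q|\le1$, and carry out Step 2 with $r_i=q(W_i)(Y_i-\psi_0(W_i))$. Then,*

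$$\omega=\sup\Big\{\sum_ir_if(W_i):\ f\in\mathcal K,\ \sum_if(W_i')^2\le1\Big\},\tag{7}$$

*and $E\omega\le C\big(\kappa_m+\sqrt{mP(\psi-\psi_0)^2}\big)$.*

**Proof of Lemma 3.**

**Duality.** By the symmetry of $\mathcal K$,

$$\omega=\inf_g\ \sup_{f\in\mathcal K,\,|z|\le1}\Big\{\sum_ir_if(W_i)-\sum_ig_i\big(f(W_i')-z_i\big)\Big\}.$$

The restriction of $\mathcal K$ to the $2m$ points has compact convex closure, and the objective is affine in each of $g$ and $(f,z)$. The minimax theorem therefore allows the infimum and supremum to be exchanged over this closure. The infimum over $g$ is $-\infty$ unless $f(W_i')=z_i$ for all $i$. Finally, the closure can be dropped by shrinking $f$ slightly toward $0\in\mathcal K$. This proves (7).

Call $f$ *feasible* if it satisfies the constraints in (7). Fix $\lambda\ge t_m$, put $\tau=1/\lambda$, and let $\bar f$ be $f$ truncated to $[-3\tau,3\tau]$. Write

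$$|\bar f|^2\equiv\sum_i\big(\bar f(W_i)^2+\bar f(W_i')^2\big).$$

Truncation does not increase covering numbers. Hence, Lemma 1 applies to the truncated vectors with $\rho=1$ and $t=t_m$.

**Large values.** Note that $(|y|-\tau)_+\le y^2/(4\tau)$. For feasible $f$, it follows that

$$\begin{aligned}\sum_i|f-\bar f|(W_i)&=3\int_\tau^1\#\{i:|f(W_i)|>3\delta\}\,d\delta\\&\le6\sum_i\big(|f(W_i')|-\tau\big)_++3\int_\tau^1\Delta(\delta)\,d\delta\\&\le\tfrac32\lambda+3\int_\tau^1\Delta(\delta)\,d\delta.\end{aligned}\tag{8}$$

**Norm of the truncated function.** Define

$$U_1\equiv\sup_{f\in\mathcal K}\Big\{\lambda\sum_i\big(\bar f(W_i)^2-\bar f(W_i')^2\big)-\frac\lambda2|\bar f|^2\Big\}.$$

Swapping pairs multiplies the summands by independent random signs and leaves $|\bar f|$ unchanged. The map $y\mapsto\lambda y^2$ is 6-Lipschitz on $[-3\tau,3\tau]$. Lemma 1, with $\sigma=6\sqrt2$ and $\mu=\lambda/2$, thus gives $EU_1\le C(t_m+t_m^2/\lambda)\le C\lambda$. For feasible $f$,

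$$|\bar f|^2=2\sum_i\bar f(W_i')^2+\sum_i\big(\bar f(W_i)^2-\bar f(W_i')^2\big)\le2+\frac{U_1}\lambda+\frac{|\bar f|^2}2.$$

Hence, $|\bar f|^2\le R^2\equiv4+2U_1/\lambda$, and $ER^2\le C$.

**Noise.** Define

$$U_2\equiv\sup_{f\in\mathcal K}\Big\{\sum_iq(W_i)\xi_i\bar f(W_i)-\lambda|\bar f|^2\Big\}.$$

Given the covariates, the $\xi_i$ are independent and centered, and each lies in an interval of length 2. Hoeffding's lemma and Lemma 1, with $\sigma=1$ and $\mu=\lambda$, give $EU_2\le C\lambda$.

Now let $v=\psi-\psi_0$, so that $r_i=q(W_i)(\xi_i+v(W_i))$ and $|r_i|\le2$. Combining (7), (8), and the Cauchy–Schwarz inequality yields

$$\omega\le U_2+\lambda R^2+R\Big(\sum_iv(W_i)^2\Big)^{1/2}+3\lambda+6\int_\tau^1\Delta(\delta)\,d\delta.$$

Take expectations, apply Lemma 2, and minimize over $\lambda$. □

**Proof of Theorem 1.**

**Finite sample result.** With $f=\psi-\psi_*\in\mathcal K$, Equation (5) gives

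$$m\hat d-T=\Big(\sum_ig_if(W_i')-\sum_ir_if(W_i)\Big)+\sum_ig_i\xi_i'.\tag{9}$$

The first term is at most $b(g)$ in absolute value. Condition on the first fold and on the $W_i'$, which fixes $g$. The second term then has mean zero and variance at most $|g|^2$. By Hoeffding's inequality, it exceeds $\sqrt{2x}|g|$ in absolute value with probability at most $2e^{-x}$. Therefore,

$$E|m\hat d-T|\le E\omega,\qquad Pr\big(|m\hat d-T|>\sqrt{2x}\,\omega\big)\le2e^{-x}.\tag{10}$$

The summands of $T$ are independent and bounded by 4, with mean $d$ and variance at most $4d$. Thus, $E|T/m-d|\le2\sqrt{d/m}$. By Bernstein's inequality,

$$Pr\Big(|T/m-d|>\sqrt{8xd/m}+6x/m\Big)\le2e^{-x}.$$

This proves the coverage statement and, with Lemma 3, the first bound in (6).

The set $\mathcal I$ is an interval because $u\mapsto|\hat d-u|-\sqrt{8xu/m}$ is convex. For $u\in\mathcal I$, use $\sqrt{8xu/m}\le\sqrt{8xd/m}+|u-d|/2+4x/m$ to obtain

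$$|u-d|\le2|\hat d-d|+2\sqrt{8xd/m}+\big(2\sqrt{2x}\,\omega+20x\big)/m.$$

The second bound in (6) follows.

**Asymptotic result.** Apply (4). □

**Previous results for linear functionals.** Step 2 and the duality (7) come from the theory of minimax linear estimation over convex sets (Donoho, 1994; Armstrong and Kolesár, 2018). Hirshberg and Wager (2021) use such weights to estimate linear functionals efficiently over convex Donsker classes. The additional ingredients here are the use of residuals from another fold as coefficients, which makes a quadratic target accessible, and the bound on $E\omega$ for an arbitrary covariate distribution.

**Previous results for tests and confidence sets.** Rejecting when $0\notin\mathcal I$ gives a test of $\psi=\psi_0$. Under (1) with $0<\gamma<2$, its power tends to one when $d/m^{-1+\gamma/4}\to\infty$. Likewise, the upper endpoint of $\mathcal I$ is an honest squared $L_2(P)$ radius around $\psi_0$, with expectation $O(d+m^{-1+\gamma/4})$. Robins and van der Vaart (2006) introduced this route to adaptive confidence sets, using series estimators of the distance. Wei et al. (2019) study testing radii for convex cones in Gaussian noise. Jia and Polyanskiy (2025) seek bounds on testing complexity in terms of entropy, and prove a lower bound for orthosymmetric convex sets in the Gaussian sequence model.

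### 3.2 Optimal risk for the quadratic loss function

Divide the learning set into three folds of size $m=\lfloor n/3\rfloor$, indexed cyclically, with empirical distributions $P^{(1)},P^{(2)},P^{(3)}$. Let the *pilot* $\psi_j$ minimize the residual sum of squares over $\mathbf\Psi$ on fold $j+2$, to within 1. Compute $\hat d(\psi_j)$ with fold $j$ as the first fold and fold $j+1$ as the second. The *corrected cross-validated risk estimator* is

$$\check\theta_n\equiv\frac13\sum_{j=1}^3\Big(P^{(j)}L(\cdot,\psi_j)-\hat d(\psi_j)\Big).\tag{11}$$

**Theorem 2** *Let $n\ge3$, and let $\check\theta_n$ be defined by (11).*

**Assumptions.** *Suppose that $\mathbf\Psi$ is convex and $P\in\mathcal M(\mathbf\Psi)$.*

**Finite sample result.** *One has $E|\check\theta_n-\theta_n^*|\le C\kappa_m/m$.*

**Asymptotic linearity result.** *Under (1) with $0<\gamma<2$, uniformly over $\mathcal M(\mathbf\Psi)$,*

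$$\check\theta_n-\theta=\frac1n\sum_{i=1}^n\big(L(X_i,\psi)-\theta\big)+O_P\big(n^{-1+\gamma/4}\big).$$

The pilot is controlled by the following standard bounds, which do not require convexity.

**Lemma 4** *Define*

$$S_1\equiv\sup_{f\in\mathcal K}\sum_i\big(4\xi_if(W_i)-f(W_i)^2\big),\qquad S_2\equiv\sup_{f\in\mathcal K}\sum_i\big(f(W_i')^2-3f(W_i)^2\big).$$

*Then, $E[S_1+S_2]\le Ct_m^2$. Under (1) with $0<\gamma<2$, one also has $E[S_1+S_2]\le Cm^{\gamma/(2+\gamma)}$.*

**Proof of Lemma 4.** The summand of $S_2$ equals $2(f(W_i')^2-f(W_i)^2)-(f(W_i')^2+f(W_i)^2)$. After random swaps, Lemma 1 applies to $S_2$ with $\sigma=8\sqrt2$ and $\mu=1$. It applies to $S_1$, given the covariates, with $\sigma=4$ and $\mu=1$. For the first bound, take $\rho=1$ and $t=t_m$. For the second, take $\rho^2=m^{\gamma/(2+\gamma)}$ and $t=C(m/\rho^2)^{\gamma/4}=C\rho$. □

**Proof of Theorem 2.** Discarding at most two observations changes $\theta_n^*$ by at most $8/n$, so assume that $n=3m$.

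On the pilot's fold, $f=\psi_j-\psi$ satisfies $\sum f(W_i)^2\le2\sum\xi_if(W_i)+1$. Hence, $\sum f(W_i)^2\le S_1+2$. Evaluating $f$ on an independent sample gives

$$m\,Ed(\psi_j)\le3(ES_1+2)+ES_2\le Ct_m^2.\tag{12}$$

Given the pilot, $P^{(j)}\{L(\cdot,\psi_j)-L(\cdot,\psi)\}$ has mean $d(\psi_j)$ and variance at most $16d(\psi_j)/m$. Theorem 1 and (12) now yield

$$E\big|P^{(j)}L(\cdot,\psi_j)-\hat d(\psi_j)-P^{(j)}L(\cdot,\psi)\big|\le C\Big(\sqrt{\frac{Ed(\psi_j)}m}+\frac{\kappa_m}m\Big)\le\frac{C\kappa_m}m.$$

Average over $j$. The asymptotic statement follows from (4) and Markov's inequality. □

The entropy condition can be replaced by an assumption on the attainable excess risk.

**Corollary 1** *Let $\mathbf\Psi$ be convex, with values in $[-1/2,1/2]$.*

**Assumptions.** *Suppose that, for some $a\in(1/2,1)$, some $C_0>0$, and every $n$, there is an estimator $\psi_n$ with $\sup_{P\in\mathcal M(\mathbf\Psi)}Ed(\psi_n)\le C_0n^{-a}$.*

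**Asymptotic result.** *Then, (1) holds with $\gamma=2(1-a)/a$, and*

$$\sup_{P\in\mathcal M(\mathbf\Psi)}E|\check\theta_n-\theta_n^*|=O\big(n^{-(3a-1)/(2a)}\big).$$

**Proof of Corollary 1.** This is the usual local packing argument. Fix $Q$ and $\epsilon\le1$. Consider $N$ members of $\mathbf\Psi$ that are more than $\epsilon$ apart in $L_2(Q)$ and lie within $2\epsilon$ of a common member. Take $W\sim Q$ and $Y\in\{-1,1\}$. The Kullback–Leibler divergence between the distributions with means $\psi'$ and $\psi''$ is at most $\frac43Q(\psi'-\psi'')^2$.

With $n=\lceil(16C_0/\epsilon^2)^{1/a}\rceil$, Markov's inequality shows that $\psi_n$ identifies the true member with probability at least $3/4$. Fano's inequality gives

$$\tfrac34\log N\le6n\epsilon^2+\log2\le C\epsilon^{-\gamma}.$$

Thus, each ball of radius $2\epsilon$ in $\mathbf\Psi$ is covered by $\exp(C\epsilon^{-\gamma})$ balls of radius $\epsilon$ centered in $\mathbf\Psi$. Summing the logarithms over dyadic radii proves (1), and Theorem 2 applies. □

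**Previous results for quadratic functionals.** By the duality in Lemma 3, nonzero optimal weights are proportional to the values on the second fold of a maximizer of (7) over the closure of $\mathcal K$. They can therefore be viewed as an undersmoothed fit to the residuals. Newey and Robins (2018) combine undersmoothing with multiple splits to obtain fast remainders for linear series estimators. Van der Laan et al. (2023) use undersmoothing over bounded variation classes to obtain efficient plug-in estimators.

### 3.3 Optimal risk for Bregman loss functions

Let $\mathcal R\subseteq[-1,1]$ be a closed interval containing the values of all members of $\mathbf\Psi$. For a convex function $F$ on $\mathcal R$, the conditional mean minimizes the risk for the loss

$$L_F(X,\psi_0)\equiv-F(\psi_0(W))-F'(\psi_0(W))\big(Y-\psi_0(W)\big).$$

An example is the negative log likelihood for $Y\in\{0,1\}$, with $\mathcal R\subset(0,1)$.

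**Theorem 3** *Consider the loss function $L_F$.*

**Assumptions.** *Suppose that $\mathbf\Psi$ is convex and satisfies (1) with $0<\gamma<2$, and that $F$ is three times continuously differentiable on $\mathcal R$.*

**Finite sample result.** *For $n\ge3$, there is an estimator $\check\theta_{F,n}$ such that*

$$\sup_{P\in\mathcal M(\mathbf\Psi)}E\big|\check\theta_{F,n}-P_nL_F(\cdot,\psi)\big|\le C(A,\gamma,F)\,n^{-1+\gamma/4}.$$

**Proof of Theorem 3.**

**Reduction to the pilot.** Rescale $F$ so that $|F''|\le2$. For a pilot $\psi_0\in\mathbf\Psi$, put $v=\psi-\psi_0$ and $q=F''(\psi_0)/2$. Taylor's formula gives

$$L_F(X,\psi_0)-L_F(X,\psi)=q\,(Y-\psi_0)\,v+\big(F'(\psi)-F'(\psi_0)-qv\big)\xi+O(|v|^3).$$

The middle term has mean zero and is bounded by $C|v|$. Define $\check\theta_{F,n}$ by (11), with loss $L_F$, coefficients $r_i=q(W_i)(Y_i-\psi_0(W_i))$, and the pilot constructed below. Equations (9) and (10) remain valid. By Lemma 3, the expected error on one fold, given its pilot, is at most

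$$\frac Cm\Big(\kappa_m+\sqrt{mPv^2}+mP|v|^3\Big).$$

With $\lambda=m^{\gamma/4}$, it thus suffices to construct a pilot for which

$$E[mPv^2]\le C\lambda^2,\qquad E[mP|v|^3]\le C\lambda.\tag{13}$$

**Construction of the pilot.** Let $\delta=\max(m^{-1/5},1/\lambda)$. Note that $\gamma/(2+\gamma)\le\min(\gamma/2,\ \gamma/4+1/8)$. Lemma 4 and (2) therefore give

$$\delta E[S_1+S_2]+G_m(\delta)\le C\lambda.\tag{14}$$

Identify functions with their vectors of values on the pilot's fold. Take a minimal maximum norm $\delta$-cover of $\mathcal K$ on this fold. Let $\mathcal U$ consist of zero and the vectors $\operatorname{sign}(\tilde f)(|\tilde f|-2\delta)_+$, computed coordinatewise, for $\tilde f$ in the cover. Let $\psi_0$ minimize over $\psi'\in\mathbf\Psi$, to within 1, the criterion

$$\delta|Y-\psi'|^2+\max_{u\in\mathcal U}\Big(\langle Y-\psi',u\rangle-\tfrac12|u|^2\Big).$$

Choose $u\in\mathcal U$ arising from a cover element within $\delta$ of $v$. Then, $\langle v,u\rangle\ge|u|^2$ and $|u_i|\ge(|v_i|-3\delta)_+$. Comparing the criterion at $\psi_0$ and at $\psi$ gives

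$$\frac\delta2|v|^2+\frac14|u|^2\le\frac\delta2S_1+2\max_{u'\in\mathcal U}\Big(|\langle\xi,u'\rangle|-\frac14|u'|^2\Big)+1.$$

By Hoeffding's lemma, the last maximum has conditional expectation at most $2\log(2\,\#\mathcal U)$. Thus, by (14),

$$E\Big[\delta|v|^2+\sum_i(|v_i|-3\delta)_+^2\Big]\le C\lambda.\tag{15}$$

**Population norms.** The definition of $S_2$, (14), and (15) give $E[\delta mPv^2]\le C\lambda$. Since $1/\delta\le\lambda$, this proves the first bound in (13). Next, for $|y|\le2$,

$$(|y|-9\delta)_+^2=18\int_0^1(s-3\delta)_+\,\mathrm I(|y|>3s)\,ds.$$

Apply Lemma 2 inside this integral, with an independent sample as the first fold and the pilot's fold as the second. This gives

$$E\big[mP(|v|-9\delta)_+^2\big]\le18E\sum_i(|v_i|-3\delta)_+^2+CG_m(\delta)\le C\lambda.$$

The second bound in (13) follows from $|y|^3\le18\delta y^2+8(|y|-9\delta)_+^2$, valid for $|y|\le2$. □

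## 4 Results for estimator selection

Return to the quadratic loss function, and adopt the notation of Dudoit and van der Laan (2003). A split vector $B_n\in\{0,1\}^n$, independent of the data, defines training and validation empirical distributions $P^0_{n,B_n}$ and $P^1_{n,B_n}$. For candidate algorithms $\hat\Psi_1,\ldots,\hat\Psi_{K_n}$, the cross-validated and conditional risks are

$$\hat\theta_{p_n,n}(k)\equiv E_{B_n}P^1_{n,B_n}L\big(\cdot,\hat\Psi_k(P^0_{n,B_n})\big),\qquad\tilde\theta_{p_n,n}(k)\equiv E_{B_n}PL\big(\cdot,\hat\Psi_k(P^0_{n,B_n})\big).$$

The next result shows that the risk differences in their oracle inequality can be estimated from the learning set that is used for selection.

**Theorem 4** *Let $D_k\equiv\tilde\theta_{p_n,n}(k)-\theta$ and $\hat D_k\equiv\hat\theta_{p_n,n}(k)-\check\theta_n$.*

**Assumptions.** *Suppose that $\mathbf\Psi$ is convex and satisfies (1) with $0<\gamma<2$, and that $P\in\mathcal M(\mathbf\Psi)$. The candidates are bounded by one, but need not belong to $\mathbf\Psi$. Every validation set has size $np_n$, and every observation is validated with probability $p_n$.*

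**Finite sample result.** *For $0<\eta\le1$,*

$$E\max_k\big(|\hat D_k-D_k|-\eta D_k\big)_+\le\frac{16\log(2K_n+1)}{\eta\,np_n}+Cn^{-1+\gamma/4}.$$

**Asymptotic result.** *If*

$$\frac{\log(2K_n+1)/(np_n)+n^{-1+\gamma/4}}{\min_kD_k}\xrightarrow P0,$$

*then $\max_k|\hat D_k/D_k-1|\xrightarrow P0$. In particular, $\hat D_{\hat k}/D_{\hat k}\xrightarrow P1$ for the cross-validated selector $\hat k$.*

**Proof of Theorem 4.**

**Finite sample result.** The validation error is handled by the variance bound of Dudoit and van der Laan (2003). Condition on $B_n$ and the training set. The variable $Z_k\equiv L(X,\hat\Psi_k(P^0_{n,B_n}))-L(X,\psi)$ has mean $d_k\ge0$ and variance at most $16d_k$, and $|Z_k-d_k|\le8$. Put $s=\eta/16$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$Ee^{\pm s(Z_k-d_k)}\le e^{16s^2d_k}=e^{s\eta d_k}.$$

Independence of the validation observations gives

$$E\exp\Big(s\,np_n\max_k\big(|P^1_{n,B_n}Z_k-d_k|-\eta d_k\big)_+\Big)\le2K_n+1.$$

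By Jensen's inequality, the maximum has expectation at most $\log(2K_n+1)/(s\,np_n)$. It is a convex function of the pairs $(P^1_{n,B_n}Z_k,d_k)$, so the bound persists when these pairs are averaged over $B_n$. Because $E_{B_n}P^1_{n,B_n}=P_n$, their averages are $(\hat\theta_{p_n,n}(k)-\theta_n^*,\,D_k)$. Replace $\theta_n^*$ by $\check\theta_n$, using Theorem 2.

**Asymptotic result.** For each fixed $\eta$, Markov's inequality gives $\max_k|\hat D_k/D_k-1|\le\eta+o_P(1)$. □

## 5 Lower bounds

### 5.1 Sharpness of the exponent and of the assumptions

For any class $\mathbf\Psi$, convex or not, define the *minimax remainder*

$$\varrho_n(\mathbf\Psi)\equiv\inf_{\theta_n}\ \sup_{P\in\mathcal M(\mathbf\Psi)}E|\theta_n-\theta_n^*|,$$

where the infimum is over all estimators.

**Theorem 5** *There are classes with values in $[-1/2,1/2]$, satisfying (1), that have the following properties for some $c>0$ and all large $n$.*

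**(a) Convex classes with $0<\gamma<2$.** *For each such $\gamma$, a convex class has $\varrho_n\ge cn^{-1+\gamma/4}$.*

**(b) Non-convex classes.** *For each $\gamma>0$, a non-convex class has $\varrho_n\ge cn^{-2/(2+\gamma)}$.*

**(c) Convex classes with $\gamma\ge2$.** *For each such $\gamma$, a convex class has $\varrho_n\ge cn^{-2/(2+\gamma)}$.*

*The same bounds hold for estimating the excess risk $d(0)$, even when $d(0)$ is known to be at most of the stated order and the covariate distribution is known.*

Every class satisfying (1) admits an estimator with expected excess risk $O(n^{-2/(2+\gamma)})$ over $\mathcal M(\mathbf\Psi)$, for any $\gamma>0$ (Rakhlin et al., 2017). Thus, in (b) and (c), assessment is no easier than learning.

**Proof of Theorem 5.** Let $W$ be uniform on $[0,1]$, and let $Y\in\{-1,1\}$.

**A common prior.** Divide $sM$ orthonormal functions into $s$ blocks of size $M$. Independently in each block, choose one function uniformly and multiply it by $h$ and by a random sign. Let $\psi$ be the sum, so that $d(0)=d_n\equiv sh^2$. Suppose that zero and all such sums belong to $\mathbf\Psi$.

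The likelihood ratio relative to $\psi=0$ is $\prod_i(1+Y_i\psi(W_i))$. For two independent draws $\psi,\psi'$ from the prior, the second moment of the mixture likelihood ratio is therefore

$$E\big(1+\langle\psi,\psi'\rangle\big)^n\le Ee^{n\langle\psi,\psi'\rangle}=\Big(1+\frac{\cosh(nh^2)-1}M\Big)^s,$$

with the inner product of $L_2[0,1]$. Suppose that

$$s\big(\cosh(nh^2)-1\big)\le0.6M.\tag{16}$$

The second moment is then below 2, so the total variation distance between the mixture and the null is at most $1/2$. Every estimator of $d(0)$ consequently has expected absolute error at least $d_n/4$ at one of these distributions.

Given an estimator $\theta_n$, the estimator $P_nY^2-\theta_n$ of $d(0)$ has expected error at most $E|\theta_n-\theta_n^*|+4\sqrt{d_n/n}$. Hence, $\varrho_n\ge d_n/8$ for large $n$, provided that $nd_n\to\infty$.

In the three constructions, $\chi_1,\chi_2,\ldots$ are the Rademacher functions, which are orthonormal and take values $\pm1$.

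**Part (a).** Put $\beta=1/\gamma-1/2$, and let $\mathbf\Psi$ be the convex hull of $\{\pm\frac12j^{-\beta}\chi_j:j\ge1\}$. The generating set has covering numbers $O(\epsilon^{-1/\beta})$ in every $L_2(Q)$. By (3), the hull satisfies (1) with exponent $2/(1+2\beta)=\gamma$.

Use the first $s^2$ functions, with $s=M=\lfloor n^{\gamma/4}\rfloor$ and $h=1/(2\sqrt n)$. The prior is supported on $\mathbf\Psi$, since $sh\,s^{2\beta}=hs^{2/\gamma}\le1/2$. Condition (16) holds, and $d_n=s/(4n)$.

**Part (b).** Put $w_j=\frac12(\log(ej))^{-1/\gamma}$, and let $\mathbf\Psi=\{u\chi_j:|u|\le w_j,\ j\ge1\}$. The indices with $w_j>\epsilon$ satisfy $\log(ej)\le\epsilon^{-\gamma}$. Covering each of the corresponding segments proves (1).

Take $\ell=n^{\gamma/(2+\gamma)}$, $s=1$, $M=\lfloor e^{\ell-1}\rfloor$, and $h=\frac12\ell^{-1/\gamma}$. Then, $h\le w_M$ and $nh^2=\ell/4$. Condition (16) holds for large $n$, and $d_n=\frac14n^{-2/(2+\gamma)}$.

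**Part (c).** Take the convex hull of the class in (b). The lower bound is inherited, so only (1) needs to be checked. Removing the indices with $w_j\le\epsilon$ changes any member by at most $\epsilon$. For standard normal variables $\zeta_j$ with arbitrary dependence, a union bound gives $E\sup_j|\zeta_j|/\sqrt{\log(ej)}\le C$. As $\gamma\ge2$, the Gaussian width of the remaining hull in any $L_2(Q)$ is at most

$$C\max_{j:\,w_j>\epsilon}w_j\sqrt{\log(ej)}\le C\epsilon^{1-\gamma/2}.$$

By Sudakov's inequality, its log covering number at radius $\epsilon$ is at most a constant times the squared width divided by $\epsilon^2$. This is $O(\epsilon^{-\gamma})$. □

**Previous results for $\ell_1$ bodies.** Sparse priors of this kind are classical, and the exponent in (a) is known for $\ell_1$-type bodies in Gaussian noise (Lepski and Spokoiny, 1999; Baraud, 2002; see also Cai and Low, 2005). For instance, Jia and Polyanskiy (2025) study a body with squared error exponents $3/4$ for estimation and $5/6$ for testing, which corresponds to $\gamma=2/3$. Theorem 2 shows that, in bounded regression, such bodies are extremal among all convex classes with the same entropy exponent.

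### 5.2 Functions of bounded variation

Let $\mathbf\Psi_J$ consist of the functions $w\mapsto\nu([0,w])$ on $[0,1]^J$, where $\nu$ is a signed measure of total variation at most one. This is the parameter space of the highly adaptive lasso. Its minimax excess risk is $n^{-2/3}$, up to logarithmic factors (cf. Bibaut and van der Laan, 2019; Fang et al., 2021).

**Corollary 2** *There are positive constants $c$, $C$, and $C_J$ such that, for all large $n$,*

$$cn^{-3/4}\le\varrho_n(\mathbf\Psi_1)\le Cn^{-3/4},\qquad cn^{-3/4}\le\varrho_n(\mathbf\Psi_J)\le C_Jn^{-3/4}(\log n)^J.$$

*The upper bounds are attained by $\check\theta_n$.*

**Proof of Corollary 2.** For the lower bounds, use the prior of Theorem 5 with $s=M=\lfloor n^{1/4}\rfloor$ and $h=1/(2\sqrt n)$. As orthonormal functions, take $s$ times the indicators of $s^2$ equal intervals in the first coordinate. Each sum is represented by a measure of total variation at most $2s^2h\le1$, and $d_n=s/(4n)$.

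On a finite set, $\mathbf\Psi_J$ is the symmetric convex hull of the indicators of upper orthants. For $J=1$, (3) with $V=2$ gives (1) with $\gamma=1$.

For general $J$, apply the randomized probability integral transform to each coordinate under $Q$. The marginals become uniform, and orthants become orthants, almost surely. Rounding their corners to multiples of $2^{-k}$ changes each indicator by at most $\sqrt{J2^{-k}}$ in $L_2$. Choose the smallest $k\ge0$ for which this is at most $\epsilon$.

A rounded orthant is a disjoint union of dyadic boxes, at most one from each of $\Lambda=(k+1)^J$ product partitions. Within one partition, at most $\delta^{-2}$ indicators have norm above $\delta$. By (3), their symmetric convex hull has log covering number at most $C/\delta$ at radius $\delta$. The rounded class lies in the sum of these $\Lambda$ hulls. Taking $\delta=\epsilon/\Lambda$ yields

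$$H(\epsilon)\le C_J\,\epsilon^{-1}\log^{2J}(4/\epsilon).$$

Hence, $t_m=O(m^{1/4}\log^Jm)$. For $\lambda$ of this order, (2) bounds the integral in $\kappa_m$ by a power of $\log m$. Theorem 2 completes the proof. □

## 6 Discussion

Over a convex parameter space with uniform entropy exponent $0<\gamma<2$, a single correction converts cross-validated risks into estimates of excess risks. Its error, $n^{-1+\gamma/4}$, is polynomially smaller than the excess risk that the entropy condition guarantees. No knowledge of the covariate distribution or of the conditional variance is needed. Table 1 summarizes the rates.

Three limitations should be noted. First, the regression function must belong to the stated parameter space, although the candidate estimators need not. Second, the exponent is sharp as a function of entropy, and for the classes in Theorem 5(a) and Corollary 2, but not for every individual class. Sobolev balls with a known, regular design permit the faster rate $n^{-4/(4+\gamma)}$ (cf. Robins and van der Vaart, 2006). Third, Theorem 4 concerns estimators fitted on training sets of size $n(1-p_n)$, and makes no claim about a subsequent refit on the entire learning set.

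## References

N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *Journal of the ACM*, 44:615–631, 1997.

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

A. Antos, L. Devroye, and L. Györfi. Lower bounds for Bayes error estimation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 21:643–645, 1999.

T. B. Armstrong and M. Kolesár. Optimal inference in a class of regression models. *Econometrica*, 86:655–683, 2018.

Y. Baraud. Non-asymptotic minimax rates of testing in signal detection. *Bernoulli*, 8:577–606, 2002.

A. F. Bibaut and M. J. van der Laan. Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244, 2019.

P. J. Bickel and Y. Ritov. Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā, Series A*, 50:381–393, 1988.

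T. T. Cai and M. G. Low. Nonquadratic estimators of a quadratic functional. *Annals of Statistics*, 33:2930–2956, 2005.

L. Devroye, D. Schäfer, L. Györfi, and H. Walk. The estimation problem of minimum mean squared error. *Statistics and Decisions*, 21:15–28, 2003.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22:238–270, 1994.

S. Dudoit and M. J. van der Laan. Asymptotics of cross-validated risk estimation in estimator selection and performance assessment. Working Paper 126, Division of Biostatistics, University of California, Berkeley, 2003.

B. Fang, A. Guntuboyina, and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Annals of Statistics*, 49:769–792, 2021.

D. A. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49:3206–3227, 2021.

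Z. Jia and Y. Polyanskiy. Testing and estimation in orthosymmetric Gaussian sequence model. arXiv:2507.16734, 2025.

O. V. Lepski and V. G. Spokoiny. Minimax nonparametric hypothesis testing: The case of an inhomogeneous alternative. *Bernoulli*, 5:333–358, 1999.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. In *Conference on Learning Theory*, 2015.

W. K. Newey and J. M. Robins. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138, 2018.

A. Rakhlin, K. Sridharan, and A. B. Tsybakov. Empirical entropy, minimax regret and minimax risk. *Bernoulli*, 23:789–824, 2017.

J. Robins and A. van der Vaart. Adaptive nonparametric confidence sets. *Annals of Statistics*, 34:229–253, 2006.

M. J. van der Laan, D. Benkeser, and W. Cai. Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. *International Journal of Biostatistics*, 19:261–289, 2023.

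A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer-Verlag, New York, 1996.

Y. Wei, M. J. Wainwright, and A. Guntuboyina. The geometry of hypothesis testing over convex cones: Generalized likelihood ratio tests and minimax radii. *Annals of Statistics*, 47:994–1024, 2019.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27:1564–1599, 1999.

Table 1: *Rates for the quadratic loss function.* The first three rows give the worst case over classes satisfying (1). The last row holds up to logarithmic factors.

| Parameter space | Minimax excess risk | Minimax remainder $\varrho_n$ |
|---|---|---|
| Convex, $0<\gamma<2$ | $n^{-2/(2+\gamma)}$ | $n^{-1+\gamma/4}$ |
| Convex, $\gamma\ge2$ | $n^{-2/(2+\gamma)}$ | $n^{-2/(2+\gamma)}$ |
| Not necessarily convex, $\gamma>0$ | $n^{-2/(2+\gamma)}$ | $n^{-2/(2+\gamma)}$ |
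| Bounded variation, $J=1$ | $n^{-2/3}$ | $n^{-3/4}$ |
| Bounded variation, fixed $J\ge2$ | $n^{-2/3}$ | $n^{-3/4}$ |
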